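# ADMISSIBILITY AND INADMISSIBILITY OF NEAREST NEIGHBOR RULES BASED ON DISTANCES AND ON RANKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observation is to be classified into one of two populations with unknown densities on $\mathbb R^d$. The training samples have fixed sizes, the smaller being $n$. Rules are compared through their two probabilities of misclassification, over all pairs of densities. The nearest neighbor rule is shown to be admissible among all rules, for every dimension and all sample sizes. For odd $k$, the $k$-nearest neighbor rule is inadmissible when $d\ge2$, $k\ge3$, $n\ge2k+2$, and when $d=1$, $k\ge7$, $n\ge(k+5)/2$. In these cases some rule is never worse, and has both error probabilities strictly smaller whenever the densities are positive and distinct. On the line, the rank nearest neighbor rule is admissible if its stages are continued to the end without randomization. Its one-stage version cannot be improved by a rank rule, but is inadmissible for all large $n$.

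*Key words.* Classification, admissibility, nearest neighbor rule, rank nearest neighbor rule, multi-stage rule, runs.

*AMS classification.* 62C15, 62H30.

## 1. Introduction.

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent training samples from populations $\pi_1$ and $\pi_2$ on $\mathbb R^d$, and let $Z$ be a further observation from one of them. For odd $k$, the $k$-nearest neighbor ($k$-NN) rule of Fix and Hodges [7] takes a majority vote among the $k$ training observations closest to $Z$ in Euclidean distance. The case $k=1$ is the NN rule.

For $d=1$, Das Gupta and Lin [5] proposed rules that need only ranks. Their one-stage rank nearest neighbor (RNN) rule looks at the two observations adjacent to $Z$ in the pooled ordering. If these agree, or if only one exists, it follows them. Otherwise there is a tie, and it tosses a fair coin. Their $M$-stage rule deletes a tied pair and starts again, tossing the coin only at stage $M$. By the *complete* RNN rule we mean the rule that continues until a decision is reached. If the training sample is used up first, which is possible only when $n_1=n_2$, we let it decide $\pi_1$.

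It is shown in [5] that the one-stage RNN rule has the same limiting probabilities of misclassification (PMC's) as the NN rule, and that further stages do not increase the limiting total PMC. The comparison of these rules for finite samples is raised there and left open. We consider the most basic finite-sample question: can such a rule be improved for all populations at once?

A rule is a Borel function $\varphi$ of the observations, giving the probability of deciding $\pi_1$. Let $\alpha_j(\varphi)$ be its PMC when $Z$ comes from $\pi_j$. A rule $\psi$ is *as good as* $\varphi$ if $\alpha_j(\psi)\le\alpha_j(\varphi)$ for $j=1,2$ and every pair of densities. It *dominates* $\varphi$ if, in addition, one of these inequalities is strict for some pair. A rule that is not dominated is *admissible*. Put $n=\min(n_1,n_2)$.

In Section 2 the NN rule is shown to be admissible. In Section 3 the $k$-NN rule, with $k$ odd, is shown to be inadmissible if

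$$d\ge2,\quad k\ge3,\quad n\ge2k+2,\qquad\text{or}\qquad d=1,\quad k\ge7,\quad n\ge(k+5)/2. \tag{1.1}$$

Thus the consistent rules of [7] and Stone [11], with odd $k\to\infty$ and $k/n\to0$, are eventually inadmissible in every dimension. For $d\ge2$ and fixed $k$ we also obtain an improvement that persists in the limit. In Section 4 the complete RNN rule is shown to be admissible. Section 5 shows that the one-stage RNN rule is admissible among rank rules, and that for large $n$ it is dominated by a rule which also compares the data with a few fixed numbers.

The closest earlier result is that of Cover and Hart [4], who showed that no $k$-NN rule with $k>1$ dominates the NN rule; see also [6, Chapter 5]. We know of no earlier treatment of these rules against arbitrary competitors. Bleakley and Ramdas [1] study $n_1=n_2=1$. They show that the NN rule can then be worse than chance, and they construct rules whose advantage over chance is a squared discrepancy.

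Our improvements are also squares, a device that goes back to Lehmann [9]. The extremal arguments of Sections 2 and 4 are in the spirit of the stepwise Bayes method [10]. Section 3 uses, in part, the asymmetry of the neighbor relation; for linear estimators under squared error, asymmetry was shown to cause inadmissibility by Cohen [3]. Brown [2] used a fixed point of the line to improve on an invariant estimator of a distribution function.

Throughout, $n\ge1$ and $N=n_1+n_2+1$. The populations have distributions $F_1,F_2$ and Lebesgue densities $f_1,f_2$. We label $\pi_1$ by $+1$ and $\pi_2$ by $-1$, and also write $f_+,f_-$ for the densities. A *word* is a finite sequence of signs. The word $w^i$ is $w$ with its $i$th sign reversed, $R(w)$ is the number of runs of $w$, and $\delta_w$ is the indicator function of $w$.

## 2. Admissibility of the NN rule.

Averaging a rule over permutations of each training sample does not change its PMC's. In proving admissibility we may therefore assume that both $\varphi$ and its competitor $\psi$ are symmetric in this sense.

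Let $x=(x_1,\dots,x_N)$, and let $w$ be a word of length $N$. Define $h_i(x,w)$ to be the value of $\psi-\varphi$ when $Z=x_i$ and the other points $x_j$, with labels $w_j$, form the training samples. Put $h_i(x,w)=0$ if those labels do not include exactly $n_1$ plus signs. Let

$$H(x,w)=\sum_{i=1}^N w_i\,h_i(x,w). \tag{2.1}$$

Two facts will be used repeatedly. First, $h_i(x,w)=h_i(x,w^i)$. Second, $w_ih_i(x,w)\le0$ whenever $\varphi$ gives $x_i$ the label $w_i$ with probability one.

**Lemma 2.1.** *If $\psi$ is as good as $\varphi$, then for all nonnegative integrable functions $f_+,f_-$,*

$$G(f_+,f_-)\equiv\sum_w\int H(x,w)\prod_{i=1}^N f_{w_i}(x_i)\,dx\ \ge\ 0. \tag{2.2}$$

**Proof.** Only words with $n_1+1$ or $n_1$ plus signs contribute. When $f_+$ and $f_-$ are densities, these two parts of the sum are

$$\frac{N!}{n_1!\,n_2!}\,[\alpha_j(\varphi)-\alpha_j(\psi)],\qquad j=1,2, \tag{2.3}$$

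respectively. Each part is homogeneous of positive degree in $f_+$ and in $f_-$, so the normalization may be dropped. ∎

**Theorem 2.1.** *For all $d,n_1,n_2\ge1$, the NN rule is admissible.*

**Proof.** Let $\varphi$ be the NN rule, and let $\psi$ be symmetric and as good as $\varphi$. We show that $\psi=\varphi$ a.e. Suppose not. Then there is a configuration $(c_1,\dots,c_N)$, with distinct positive interpoint distances, every neighborhood of which meets $\{\psi\ne\varphi\}$ in positive measure. Choose disjoint balls $B_l$ about the $c_l$. Take them so small that, seen from any point of $B_l$, points in different balls are ordered by distance as the centers are ordered from $c_l$.

Give the balls signs $u=(u_1,\dots,u_N)$. Let $u(x)$ be the word that gives each point the sign of its ball. For a vector $\nu$ of nonnegative integers with sum $N$, let $E_\nu$ be the set of $x$ having $\nu_l$ points in $B_l$ for each $l$. With $f_\pm=\sum_{u_l=\pm1}p_l1_{B_l}$, Lemma 2.1 gives

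$$\sum_\nu\ \prod_l p_l^{\nu_l}\int_{E_\nu}H(x,u(x))\,dx\ \ge\ 0\qquad\text{for all }p_l>0. \tag{2.4}$$

Call $(\nu,u)$ *touched* if some $h_i(x,u(x))$ is nonzero on a subset of $E_\nu$ of positive measure. There is a touched pair with $\nu=(1,\dots,1)$. Fix the lexicographically largest $\nu$ occurring in a touched pair. Among the $u$ for which $(\nu,u)$ is touched, choose one maximizing

$$J(u)=\sum_{l<m,\ \nu_l\nu_m>0}2^{-r(l,m)}u_lu_m. \tag{2.5}$$

Here $r(l,m)$ is the rank of $|c_l-c_m|$ among the interpoint distances, the smallest having rank one.

We claim that every term of $H(x,u(x))$ is nonpositive a.e. on $E_\nu$. Otherwise, for some $i$ and $l$, we have $x_i\in B_l$ and $u_lh_i(x,u(x))>0$ on a set of positive measure. There the NN rule gives $x_i$ the label $-u_l$. Hence $\nu_l=1$, and the nearest other occupied ball has sign $-u_l$.

Now reverse $u_l$. This changes only the label of $x_i$, so the pair remains touched. It also increases $J$, because the weight joining $l$ to its nearest occupied ball exceeds the sum of the other weights at $l$. This contradiction proves the claim.

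For this $u$, the coefficient indexed by $\nu$ in (2.4) is therefore negative, and all lexicographically larger coefficients vanish. Take $\log p_l=\Lambda(N+1)^{-l}$ and let $\Lambda\to\infty$. The left side of (2.4) becomes negative, which is impossible. ∎

## 3. Inadmissibility of the $k$-NN rule.

We first describe a way to alter a rule with an exactly known effect on its PMC's.

Let $r_1\le n_1$, $r_2\le n_2$ and $r=r_1+r_2+1$. A word of length $r$ is of *type 1* if it has $r_1+1$ plus signs, and of *type 2* if it has $r_1$. Let $W\subset\mathbb R^d$ and $E\subset W^r$ be Borel sets.

A passage $w\to w^i$ between words of the two types is a *move* on $E$ if the following holds for every $x\in E$. Whenever $Z=x_i$ and the training observations in $W$ are exactly the $x_j$, $j\ne i$, with labels $w_j$, the rule $\varphi$ gives $Z$ the new label $-w_i$ with probability at least $\frac12$.

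A function $H$ on words is *attainable* if $E$ is a finite disjoint union of Borel sets, on each of which $H$ is a nonnegative combination of the functions $\delta_w-\delta_{w'}$ belonging to moves $w\to w'$. In particular, $\delta_w-\delta_{w'}$ is attainable when a chain of moves leads from $w$ to $w'$.

**Lemma 3.1.** *Let $H$ be attainable and vanish outside the words of type $j$. There is a rule $\psi$, equal to $\varphi$ when $Z\notin W$, such that for all densities*

$$\alpha_j(\varphi)-\alpha_j(\psi)=\gamma\prod_{l=1}^2\Big[\frac{n_l!}{(n_l-r_l)!}F_l(W^c)^{n_l-r_l}\Big]\sum_wH(w)\int_E\prod_{i=1}^rf_{w_i}(x_i)\,dx, \tag{3.1}$$

*while the other PMC is unchanged. Here $0^0=1$, and $\gamma>0$ depends only on $r$ and the coefficients of the combinations.*

**Proof.** Let $K>0$ bound the sum of the coefficients in each combination. Leave $\varphi$ unchanged unless exactly $r$ observations, including $Z$, fall in $W$. In that case number them $x_1,\dots,x_r$ at random, and let $Z=x_i$. If $x\in E$, consider each move $w\to w^i$ in the relevant combination that agrees with the training labels. Lower the probability of the label $-w_i$ by the coefficient of this move divided by $2K$. All probabilities remain in $[0,1]$.

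Such a change is a gain if the true word, including the label of $Z$, is $w$. It is an equal loss if the true word is $w^i$. The net gain at a true word $w$ is thus $H(w)/2K$.

When $Z$ comes from $\pi_j$, the relevant true words are of type $j$. The joint density of $x$ and such a word $w$ is $\prod_if_{w_i}(x_i)/r!$ times the product over $l$ in (3.1). This proves (3.1) with $\gamma=1/(2K\,r!)$. The same computation gives zero for the other population. ∎

**Theorem 3.1.** *Let $k$ be odd, let $\varphi$ be the $k$-NN rule, and suppose that either*

*(a) $d\ge2$, $k\ge3$ and $n\ge2k+2$, or*

*(b) $d=1$, $k\ge7$ and $n\ge(k+5)/2$.*

*Then there is a rule $\psi$ as good as $\varphi$ such that $\alpha_1(\psi)<\alpha_1(\varphi)$ and $\alpha_2(\psi)<\alpha_2(\varphi)$ whenever $f_1,f_2$ are positive a.e. and $F_1\ne F_2$.*

**Proof.** We take $E=B_1\times\dots\times B_r$. The *cells* $B_i$ are open balls of radius $1/20$, any two being equal or disjoint. A point is said to be "at" the center of its cell. Write

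$$\Pi(w)=\prod_i\int_{B_i}f_{w_i}.$$

We shall find an attainable function

$$H=\delta_b+\delta_c-\delta_a-\delta_{a'}, \tag{3.2}$$

in which all four words have the same type. In each cell, the number of plus signs of $a$, and also of $a'$, will be the average of those of $b$ and $c$. The sum over $w$ in (3.1) is then

$$\big(\sqrt{\Pi(b)}-\sqrt{\Pi(c)}\big)^2\ \ge\ 0. \tag{3.3}$$

*Case (a).* In a coordinate plane place three groups of points:

- $O$: two points at $(0,0)$;
- $A$: one point at each of $(\pm3,0)$;
- $C$: one point at each of the four places $(\pm3,\pm2)$.

Add a cluster of $k-3$ points at $(2,0)$ and another at $(-4,0)$. In each cluster half the labels are plus and half are minus, and these labels never change.

The neighbors are listed below, with distances between centers in parentheses. Actual distances differ from these by less than $1/10$.

| Point of | Its $k$ nearest neighbors | Nearest cell not listed |
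|---|---|---|
| $O$ | the other point of $O$ $(0)$, one cluster $(2)$, both points of $A$ $(3)$ | $\sqrt{13}$ |
| $A$ | one cluster $(1)$, two points of $C$ $(2)$, one point of $O$ $(3)$ | at least $5$ |
| $C$ | one point of $A$ $(2)$, one cluster $(\sqrt5)$, both points of $O$ $(\sqrt{13})$ | $4$ |

The votes of a cluster cancel. So the rule gives a point of $O$ the label of $A$ whenever $A$ is unanimous. Likewise $A$ follows $C$, and $C$ follows $O$. Changing one point at a time, always to the label given by the rule, we can take the labels of $(O,A,C)$ around the cycle

$$(-,+,-)\to(+,+,-)\to(+,-,-)\to(+,-,+)\to(-,-,+)\to(-,+,+)\to(-,+,-). \tag{3.4}$$

Use two copies of this configuration, with origins more than $20$ apart. Let $W$ be the union of the balls of radius $10$ about the two origins. Points outside its own ball do not affect the neighbors listed for a copy. Give the second copy the labels opposite to those of the first.

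Pair each change in the first copy with the opposite change in the second. In each pair, make the change from plus to minus first. The total number of plus signs then alternates between $2k+2$ and $2k+1$. We obtain a closed chain of moves with $r_1=2k+1$ and $r_2=2k+2$.

During the first arrow of (3.4), let $c$, $a$, $b$ be the words reached after zero, one and two pairs of changes. The two copies of $O$ then hold $(0,2)$, $(1,1)$ and $(2,0)$ plus signs, and all other labels are the same in the three words. Since the chain is closed, $a$ can be reached from both $b$ and $c$. Thus (3.2) is attainable with $a'=a$.

*Case (b).* Let $W=(-10,10)$. The points with fixed labels are a minus at $-4$, a plus and a minus at $2$, and $k-7$ points at $0$, half of each sign. There are nine further points: one at $-2$, two at $-1$, four at $0$ and two at $1$.

Each of these nine has all the fixed points at $0$ among its $k$ nearest neighbors, and their votes cancel. Its remaining seven neighbors are as follows.

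| Point at | Remaining neighbors |
|---|---|
| $-2$ | the point at $-4$, the two at $-1$, the four at $0$ |
| $-1$ | the point at $-2$, the other at $-1$, the four at $0$, the left one at $1$ |
| $0$ | the two at $-1$, the other three at $0$, the two at $1$ |
| $1$ | the four at $0$, the other at $1$, the two at $2$ |

Split $E$ in two according to which point at $1$ is on the left, discarding the null set where they coincide. List the nine labels cell by cell, with the left point first in the last cell. The following two columns, read downward, are chains of moves. At every step exactly four of the seven neighbors carry the new label.

```
b  =  - | ++ | ---- | ++        c  =  - | -- | ++++ | --
      - | ++ | +--- | ++              + | -- | ++++ | --
      - | ++ | +--- | -+              + | -- | +++- | --
      - | ++ | ++-- | -+              + | -- | +++- | +-
a  =  - | +- | ++-- | -+              + | -- | ++-- | +-
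                                      + | +- | ++-- | +-
                                a' =  - | +- | ++-- | +-
```

The number of plus signs shown alternates between four and five, so $r_1=(k+3)/2$ and $r_2=(k+5)/2$. Interchanging the two points at $1$ fixes $b$ and $c$ and interchanges $a$ and $a'$. Hence (3.2) is the same function on both parts of $E$, and it is attainable.

*Strict improvement.* In either case Lemma 3.1 lowers one PMC by a multiple of (3.3) and leaves the other unchanged. Reversing all signs gives the same result for the other PMC.

The construction remains valid if it is translated, and if each cell is then replaced by a box contained in it. There are countably many choices of signs, rational translations and boxes with rational corners. Let $\psi$ be a mixture of the corresponding rules with positive weights. Then $\psi$ is as good as $\varphi$.

Suppose that $f_1,f_2>0$ a.e. and that one PMC is not lowered. Then $\Pi(b)=\Pi(c)$ for every translation and every choice of boxes. Let $B$ be the box for the first copy of $O$ in case (a), or for the points at $-1$ in case (b). It can be varied alone, and it enters $\Pi(b)/\Pi(c)$ through the factor $[F_1(B)/F_2(B)]^{\pm2}$.

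Thus $F_1(B)/F_2(B)$ is constant over the rational boxes in any rational translate of that cell. Hence $f_1/f_2$ is a.e. constant on each such translate. These open balls cover the connected space $\mathbb R^d$, so $F_1=F_2$. ∎

In case (a) the improvement can be made to persist as the samples grow.

**Theorem 3.2.** *Fix $d\ge2$ and an odd $k\ge3$, and let $n\to\infty$ with $n_1/(n_1+n_2)\to p\in(0,1)$. The rules $\psi$ of Theorem 3.1 can be chosen so that*

$$\liminf\,[\alpha_j(\varphi)-\alpha_j(\psi)]>0,\qquad j=1,2, \tag{3.5}$$

*whenever $f_1/f_2$ is not a.e. constant on $\{f_1f_2>0\}$.*

**Proof.** Put $\varepsilon=N^{-1/d}$. For $|t-t'|>20\varepsilon$, scale the two copies in case (a) by $\varepsilon$ and place their origins at $t$ and $t'$. Let $\psi_{t,t'}$ be the average of the rule given by Lemma 3.1 and its version with signs reversed. Put $\psi_{t,t'}=\varphi$ for other pairs. With $g$ the standard normal density on $\mathbb R^d$, define

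$$\psi^*=\varphi+\eta N\iint(\psi_{t,t'}-\varphi)\,g(t)g(t')\,dt\,dt'. \tag{3.6}$$

The integrand vanishes unless $t$ or $t'$ is within $10\varepsilon$ of $Z$. Such pairs have $g\otimes g$-measure $O(1/N)$, uniformly in $Z$. Hence, for a small $\eta>0$ depending only on $d$, the function $\psi^*$ takes values in $[0,1]$. It is as good as $\varphi$.

Let $t\ne t'$ be Lebesgue points of both densities, at which both are positive and $f_1/f_2$ takes different values. For each cell $B$, the quantity $NF_l(B)$ tends to a fixed positive multiple of $f_l(t)$ or $f_l(t')$. Also, $NF_l(W)$ has a finite limit.

The product over $l$ in (3.1) is therefore asymptotic to a positive multiple of $N^{r-1}$. The square (3.3) is asymptotic to a positive multiple of $N^{-r}$, because

$$\frac{\Pi(b)}{\Pi(c)}\to\Big[\frac{f_1(t)f_2(t')}{f_2(t)f_1(t')}\Big]^{\pm2}\ne1.$$

So $N[\alpha_j(\varphi)-\alpha_j(\psi_{t,t'})]$ has a positive limit. These pairs $(t,t')$ form a set of positive measure, and Fatou's lemma gives (3.5) for $\psi^*$. Finally, average $\psi^*$ with the rule of Theorem 3.1. ∎

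## 4. Admissibility of the complete RNN rule.

From now on $d=1$. By symmetry we may restrict (2.2) to $x_1<\dots<x_N$. The decision of an RNN rule at $x_i$ then depends only on $w$ and $i$.

For a word $w$ with run lengths $a=(a_1,\dots,a_R)$, put

$$Q(w)=a^{\mathsf T}\Gamma a,\qquad\Gamma_{jl}=(-1/N)^{|j-l|}. \tag{4.1}$$

The matrix $\Gamma$ is positive definite, being the correlation matrix of a nondegenerate first-order autoregression. The next lemma shows that the later stages of the rule act so as to increase this strictly convex function.

**Lemma 4.1.** *Suppose the complete RNN rule gives position $i$ of $w$ the label $-w_i$. Then either $R(w^i)<R(w)$, or $R(w^i)=R(w)$ and $Q(w^i)\ge Q(w)$. In the second case equality is possible only if $i=(N+1)/2$.*

**Proof.** If the first stage decides, every neighbor of position $i$ has sign $-w_i$, and $R(w^i)<R(w)$.

Otherwise $Z$ lies between runs $j$ and $j+1$ of the training word. Let $b=(b_1,\dots,b_R)$ be the run lengths of that word, and put $b_l=0$ for other $l$. The two labels for $Z$ give run lengths $b+e_j$ and $b+e_{j+1}$, where the $e_l$ are unit vectors. The first value of $Q$ minus the second is

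$$2(1+1/N)\sum_{m\ge0}(-1/N)^m\,(b_{j-m}-b_{j+1+m}). \tag{4.2}$$

If all the differences vanish, then (4.2) is zero and $i$ is the middle position. Otherwise let $m$ be the first index with a nonzero difference. By symmetry assume $b_{j-m}>b_{j+1+m}$. Since $\sum b_l<N$, the sign of (4.2) is $(-1)^m$.

The rule meets ties until run $j+1+m$ is used up. At the next stage the left neighbor is in run $j-m$. The right neighbor is either absent or in run $j+2+m$, which has the same sign. So $Z$ receives the sign of run $j-m$, and this is the sign of run $j$ exactly when $m$ is even. The rule therefore chooses the strictly larger value of $Q$. ∎

**Theorem 4.1.** *For all $n_1,n_2\ge1$, the complete RNN rule is admissible among all rules, whether or not they are based on ranks.*

**Proof.** Let $\varphi$ be this rule. Suppose that $\psi$ is symmetric, as good as $\varphi$, and not a.e. equal to it. Call a word $w$ *touched* if some $h_i(\cdot,w)$ is not a.e. zero. For such an $i$, the word $w^i$ is touched as well.

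Among the touched words with the fewest runs, say $R$, choose $w$ with the largest $Q$. Suppose that $h_i(\cdot,w)$ is not a.e. zero and that $\varphi$ gives position $i$ the label $-w_i$. By Lemma 4.1, $i$ is the middle position and $w^i$ is another word with the same extremal property. In that event replace $w$ by $w^i$.

The rule now gives the label $w_i$ at every position $i$ for which $h_i(\cdot,w)$ is not a.e. zero. Hence $H(\cdot,w)\le0$ a.e., with strict inequality on a set of positive measure. There are therefore rational numbers $t_0<\dots<t_R$ such that $H(\cdot,w)$ has a negative integral over the set where run $j$ lies in $(t_{j-1},t_j)$ for each $j$.

Let $a$ be the vector of run lengths of $w$, and put $\theta=\Gamma a$. On $(t_{j-1},t_j)$, let the function $f_+$ or $f_-$ corresponding to the sign of run $j$ equal $e^{\Lambda\theta_j}$. Let $f_+$ and $f_-$ vanish otherwise.

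Only touched words with $R$ runs and the same first sign as $w$ contribute to (2.2). Such a word, with run lengths $a'$, contributes a constant times $\exp(\Lambda a^{\mathsf T}\Gamma a')$. The constant for $w$ is negative. For every other contributing word,

$$2a^{\mathsf T}\Gamma a'<a^{\mathsf T}\Gamma a+a'^{\mathsf T}\Gamma a'\le2a^{\mathsf T}\Gamma a.$$

Thus $G(f_+,f_-)<0$ for large $\Lambda$, contrary to Lemma 2.1. ∎

## 5. Inadmissibility of the one-stage RNN rule.

In this section $\varphi$ is the one-stage RNN rule. It chooses the label for $Z$ that gives fewer runs, and it tosses a coin when the two numbers of runs are equal.

**Theorem 5.1.** *For all $n_1,n_2\ge1$, no rule based on ranks dominates the one-stage RNN rule.*

**Proof.** Let $\psi$ be a symmetric rank rule as good as $\varphi$. Then $H(x,w)=H(w)$ for ordered $x$. By (2.3) it is enough to prove that $H\equiv0$. Suppose not, and let $R$ be the least number of runs of a word with $H(w)\ne0$.

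Expand $\sum_{R(w)\le R}H(w)$ by (2.1). The terms for $(w,i)$ and $(w^i,i)$ cancel when both are present. In every remaining term $w^i$ has more runs than $w$, so the term is nonpositive. Hence

$$\sum_{R(w)=R}H(w)\le0. \tag{5.1}$$

Put masses $p_1,\dots,p_R$ on consecutive intervals with alternating labels. For either choice of the first label, Lemma 2.1 gives

$$\sum_w H(w)\prod_j\frac{p_j^{a_j}}{a_j!}\ge0.$$

Here the sum is over the words with $R$ runs and that first label, and the $a_j$ are their run lengths. Integrate against $e^{-\sum p_j}$ over the positive orthant and add the two results. This gives the left side of (5.1). Both nonnegative polynomials must therefore vanish identically, contrary to the choice of $R$. ∎

The situation changes when fixed points of the line may be used. Let $I_l=(l-1,l)$ for $l=1,\dots,5$. For a word $v$, put

$$S_l(v)=\int\prod_if_{v_i}(x_i)\,dx,$$

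the integral being over increasing sequences in $I_l$. We need a square whose coefficients favor words with many runs.

**Lemma 5.1.** *There are an integer $s$ and a function $H_0$ of the concatenated word $vv'$, where $v$ and $v'$ have length $2s$, with the following properties.*

*(i) For all nonnegative integrable $f_\pm$, we have $\sum H_0(vv')S_1(v)S_2(v')\ge0$. If $f_+$ and $f_-$ are positive constants on each of $I_1,I_2$, equality holds exactly when $f_+/f_-$ has the same value on both intervals.*

*(ii) $H_0$ is unchanged when all signs are reversed. It sums to zero over the words with any given number of plus signs.*

*(iii) $\sum H_0(vv')\lambda^{R(vv')-1}=\lambda(1-\lambda)g(\lambda)$, where $g$ is a polynomial of degree $4s-3$ that is negative on $[0,\infty)$.*

**Proof.** Let $(\beta_1,\beta_2,\beta_3)=(9,-10,4)$ and $s\ge3$. Split the positions of $v$ at random into two sets of size $s$, obtaining subwords $v^{(1)},v^{(2)}$. Split $v'$ independently in the same way. For any of these subwords, let $\ell$ be the sum of its first three signs with weights $\beta_i$, counting away from the junction of $v$ and $v'$. Define

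$$H_0(vv')=\mathbb E\prod_{m=1}^2\big[\ell(v'^{(m)})-\ell(v^{(m)})\big]. \tag{5.2}$$

In (i) we may assume that $f_++f_-$ has positive mass on both intervals. Up to a positive factor, the sum is then the mean of $H_0$ for independent labelled samples of size $2s$ from the two intervals. Random halves of a random sample are independent. So this mean is the square of $\mathbb E[\ell(v'^{(1)})-\ell(v^{(1)})]$. For constant $f_\pm$, that expectation is $\sum\beta_i=3$ times the difference of the mean labels. This proves (i).

The first part of (ii) is clear. For the second, take $f_+=z$ and $f_-=1$ on both intervals in (i), and compare powers of $z$.

For (iii), let $\lambda>0$. The weights $\lambda^{R(w)-1}/[2(1+\lambda)^{4s-1}]$ on words of length $4s$ define a symmetric Markov chain. It satisfies $\mathbb Ew_iw_j=\rho^{|i-j|}$, where $\rho=(1-\lambda)/(1+\lambda)$.

Let $\sigma_i$ and $\tau_i$ be the positions of the $i$th members of the two halves of one split, and let $\sigma'$ be an independent copy of $\sigma$. The sum in (iii) equals $4(1+\lambda)^{4s-1}P_s(\rho)$, where

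$$P_s(\rho)=\sum_{i,j=1}^3\beta_i\beta_j\,\mathbb E\big[\rho^{|\sigma_i-\tau_j|}-\rho^{\sigma_i+\sigma'_j-1}\big]. \tag{5.3}$$

All exponents lie between $1$ and $4s-1$. Thus $g_s(\rho)=P_s(\rho)/[\rho(1-\rho)]$ is a polynomial of degree at most $4s-3$, and the identity in (iii) holds with

$$g(\lambda)=8(1+\lambda)^{4s-3}g_s(\rho).$$

The coefficient of $\lambda^{4s-3}$ in $g$ is $8g_s(-1)$. It remains to show that $g_s<0$ on $[-1,1]$ for large $s$.

As $s\to\infty$, any fixed initial part of the split converges in law to fair coin tossing. Also $\mathbb E\sigma_3=3(2s+1)/(s+1)$ tends to $6$, the mean under the limit law. Hence $\sigma_3$ is uniformly integrable, and so are $\tau_3$ and $\sigma_3'$. Each bracket in (5.3), divided by $\rho(1-\rho)$, is bounded in absolute value on $[-1,1]$ by $\sigma_3+\tau_3+\sigma'_3$. So $g_s$ converges uniformly on $[-1,1]$ to the corresponding function $g_\infty$ for coin tossing.

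To compute $g_\infty$, put $q=\rho/(2-\rho)\in[-\frac13,1]$. For coin tossing, let

$$V(z)=\sum_{i\ge0}z^i\,\mathbb E\rho^{\sigma_{i+1}}=\frac q{1-qz},\qquad U(z,z')=\sum_{i,j\ge0}z^iz'^j\,\mathbb E\rho^{|\sigma_{i+1}-\tau_{j+1}|}.$$

Conditioning on the first toss gives $2U=V(z)+V(z')+(z+z')U$. Hence, for $\rho\ne0$,

$$U(z,z')-\frac{V(z)V(z')}\rho=\frac{\rho(1-\rho)}{(2-\rho)^2}\cdot\frac1{(1-qz)(1-qz')}\cdot\frac{2+z+z'}{2-z-z'}. \tag{5.4}$$

The coefficients of $z^iz'^j$, $0\le i,j\le2$, in the last factor form the matrix

$$\begin{pmatrix}1&1&1/2\\1&1&3/4\\1/2&3/4&3/4\end{pmatrix}.$$

The middle factor has the effect of replacing the weights $\beta_i$ by $(9-10q+4q^2,\ -10+4q,\ 4)$. Evaluating the quadratic form, we get

$$(2-\rho)^2g_\infty(\rho)=(4q^2-6q+1)^2-(12-8q). \tag{5.5}$$

For $0\le q\le1$ the right side is at most $25/16-4$. For $-\frac13\le q\le0$ it is at most $(31/9)^2-12$. Both numbers are negative, which completes the proof. ∎

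We shall apply Lemma 3.1 with $W=\mathbb R$, $r_1=n_1$, $r_2=n_2$, and a set $E$ of increasing sequences. A change of one sign between words of types 1 and 2 is then a move whenever it does not increase the number of runs.

**Lemma 5.2.** *Let $w,w'$ be words of type 1 with the same last sign, and suppose that $2\le R(w')\le R(w)<n$. Then a chain of moves leads from $w$ to $w'$.*

**Proof.** A change at the boundary of two runs transfers one unit of length between them. Call a unit *spare* if its run has length at least two. A word of either type with fewer than $n$ runs has spare units of both signs.

Carrying a spare unit from run to run alternates the two types. In a word of type 1, a spare plus unit can thus be carried to any run. In a word of type 2, the same holds for a spare minus unit. So we can arrange the plus runs at will in type 1, arrange the minus runs at will in type 2, and pass between the types.

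It follows that any two words of these types with the same number of runs, less than $n$, and the same last sign are joined by moves. For example, a target of type 1 is reached as follows. Pass to type 2, and arrange the minus runs as in the target with one extra unit. Then move that unit to a plus run, and arrange the plus runs.

If there are at least three runs, their number can be lowered by one. Go to a word whose first run has length one, and which is of type 1 if that run is plus and of type 2 otherwise. Then reverse its first sign. Repeating these steps proves the lemma. ∎

**Theorem 5.2.** *There is an integer $n_0$ such that the one-stage RNN rule is inadmissible whenever $n\ge n_0$. It is then dominated by a rule depending only on the ranks and on which observations lie in each of $I_1,\dots,I_5$.*

**Proof.** We use Pólya's theorem [8, Theorem 56]. If a real polynomial is positive on $[0,\infty)$, then its product with a sufficiently high power of $1+\lambda$ has all coefficients positive, from the constant term to the leading term. By Lemma 5.1(iii), we can thus fix $L\ge1$ so that all coefficients of $(1+\lambda)^{L+1}g(\lambda)$ are negative. Put $T=4s+L$.

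Let $m$ be a positive integer, to be chosen below, and let $n\ge n_0=m+T+5$. Consider the words with five blocks

$$w=v\ \ v'\ \ u\ \ \big(+^{\,m+T-j}\ -^{\,m+j}\big)\ \ \big(+^{\,n_1+1-m-T}\ -^{\,n_2-m-T}\big). \tag{5.6}$$

Here $v,v',u$ are arbitrary words of lengths $2s,2s,L$, the number of plus signs in $vv'u$ is $j$, and exponents denote repetition. All these words are of type 1, end in a minus sign, and have between $4$ and $T+4$ runs. The lengths of the five blocks do not depend on the word. Let $E$ be the set of increasing $x$ whose $l$th block lies in $I_l$ for each $l$.

Define $H=0$ outside (5.6), and on (5.6) put

$$H(w)=\omega_jH_0(vv'),\qquad\omega_j=\frac{(m+T-j-1)!\,(m+j)!}{(m+T-1)!\;m!}. \tag{5.7}$$

*The gain is nonnegative.* For $t\in I_4$, let $A(t)=\int_3^tf_+$ and $B(t)=\int_t^4f_-$. Integrating over the position of the last plus sign gives

$$S_4(+^a\,-^b)=\int_{I_4}\frac{A(t)^{a-1}B(t)^b}{(a-1)!\;b!}\,f_+(t)\,dt.$$

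The sum over $w$ in (3.1) is therefore a positive constant, times $S_5$ of the last block, times

$$\int_{I_4}A^{m-1}B^m\Big[\sum_{v,v',u}H_0(vv')\,B^jA^{T-j}\,S_1(v)S_2(v')S_3(u)\Big]f_+(t)\,dt. \tag{5.8}$$

For fixed $t$, the factor $B^jA^{T-j}$ amounts to replacing $f_+$ by $B(t)f_+$ and $f_-$ by $A(t)f_-$ in $S_1,S_2,S_3$. So the bracket is nonnegative by Lemma 5.1(i). The gain is positive, for example, if both densities are positive constants on each $I_l$, with different ratios on $I_1$ and $I_2$.

*The function $H$ is attainable.* Put $D_R=\sum_{R(w)\le R}H(w)$. By Lemma 5.1(ii), $D_R=0$ for $R\ge T+4$. Also $D_4=0$, since the only word (5.6) with four runs has $vv'u$ all plus.

Suppose for the moment that every $\omega_j$ is replaced by $1$. By Lemma 5.1(ii) and (iii),

$$\sum_wH(w)\lambda^{R(w)-4}=\tfrac12\,\lambda(1-\lambda)(1+\lambda)^{L+1}g(\lambda).$$

Indeed, appending $L+1$ free signs to $vv'$ multiplies the generating function by $(1+\lambda)^{L+1}$, and requiring the last of them to be plus halves it. Dividing by $1-\lambda$ shows that $D_R<0$ for $5\le R\le T+3$.

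Now $\omega_j\to1$ as $m\to\infty$, for $0\le j\le T$. We can therefore fix $m$, independently of $n_1$ and $n_2$, so that these finitely many strict inequalities hold for the actual weights.

Thus the positive and negative parts of $H$ have equal mass, and the number of runs is stochastically larger under the positive part. Coupling the two parts in order of runs writes $H$ as a nonnegative combination of functions $\delta_w-\delta_{w'}$, with $w,w'$ of the form (5.6) and $R(w)\ge R(w')$. By Lemma 5.2, $H$ is attainable.

Lemma 3.1 now gives a rule with the same $\alpha_2$ as $\varphi$, whose $\alpha_1$ is never larger and is sometimes smaller. ∎

**Note 1.** The PMC's of any rule are continuous in the densities for the $L_1$ norm. Theorems 2.1 and 4.1 therefore remain true if both populations are restricted to an $L_1$-dense family of densities, such as the finite normal mixtures.

**Note 2.** Suppose the training sample is drawn from a mixture with unknown proportions, as in [4], and rules are judged by their total PMC. Then (2.2) holds with $h_i$ defined for all words, and the proofs of Theorems 2.1 and 4.1 apply unchanged. For sufficiently large samples, the inadmissibility in Theorems 3.1 and 5.2 carries over by conditioning on $n_1$ and $n_2$.

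**Note 3.** We have not settled the cases $k=3$ and $k=5$ on the line, nor the $M$-stage RNN rules with $2\le M\le n$. The constant $n_0$ has not been computed. The dominating rules are randomized and their gains are very small; they establish inadmissibility and are not proposed for practical use.

## REFERENCES

[1] Bleakley, K. and Ramdas, A. (2026). Extreme classification: beating chance with one training example from each class. arXiv:2609.20897.

[2] Brown, L. D. (1988). Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs. *Ann. Statist.* 16, 1567–1593.

[3] Cohen, A. (1966). All admissible linear estimates of the mean vector. *Ann. Math. Statist.* 37, 458–463.

[4] Cover, T. M. and Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* IT-13, 21–27.

[5] Das Gupta, S. and Lin, H. E. (1977). Nearest neighbor rules for statistical classification based on ranks. Tech. Report 285, School of Statistics, University of Minnesota.

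[6] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

[7] Fix, E. and Hodges, J. L. (1951). Nonparametric discrimination: Consistency properties. Report No. 4, U.S. Air Force School of Aviation Medicine, Randolph Field, Texas.

[8] Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge University Press.

[9] Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist.* 22, 165–179.

[10] Meeden, G., Ghosh, M. and Vardeman, S. (1985). Some admissible nonparametric and related finite population sampling estimators. *Ann. Statist.* 13, 811–817.

[11] Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5, 595–645.
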